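# Stale Weights Resonate: Sharp Step-Size Thresholds for Nonconvex Decentralized Learning with Time Delay

Claude

*Autonomous unpublished manuscript*

**Abstract.** In asynchronous decentralized SGD, each agent averages its model with outdated copies of its neighbors' models. For convex losses, this is known to work with a step size independent of the delay. We determine its cost for smooth nonconvex losses, assuming a constant step size, symmetric mixing weights and self-weights of at least 1/2. On every fixed connected network whose slow links have delay $\tau$, we find the exact leading term, as $\tau\to\infty$, of the largest step size that guarantees noiseless convergence on a common loss from every initial state. The resulting slowdown is of order $\tau^3$, whereas waiting costs only $\tau$. Extrapolating stale weights along stale gradients, the linear part of the PC-ASGD predictor, leaves even the leading constant unchanged. When all agents have the same delay profile, the best choice of $K$ delays in $[\tau/2,\tau]$ gives a slowdown of order exactly $\tau^{1+2/K}$, and steps larger by a constant factor can trap training on an attracting circle. Without noise or prediction, we also give a sufficient condition for arbitrary local losses that is independent of the network size and couples the delay only to negative curvature.

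**Index Terms:** Decentralized learning; stale weights; gradient prediction; nonconvex optimization; time delay

## I. Introduction

Training across distant clusters forces a choice. An agent can wait for remote parameters, or it can average with the last copy it received. The second option goes back to Tsitsiklis, Bertsekas and Athans [2]. Wang et al. [1] refine it in PC-ASGD, which interpolates between *predicting* the current value of a stale copy and *clipping*, that is, dropping it.

Their work asks how much stale weights hurt nonconvex training, and whether prediction repairs the damage. Their nonconvex bound does not settle this, because its error term remains positive even without gradient noise.

We show that the damage is governed by resonance. Informally, a link with delay $\tau$ stores $\tau$ versions of the model, and each is averaged mostly with its neighbors in time. These versions behave like a closed elastic string that needs about $\tau^2$ passes through the link to contract. Negative curvature can stretch the string faster than that and leave it wrapped around a hill of the loss.

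**Related work.** Stale *gradients* cost a factor $O(\tau)$ in the optimization term [3]. AD-PSGD [4] allows stale gradients but averages current weights. Delay compensation by Taylor expansion is due to [5]. Nearly optimal time complexities on networks are attained by methods that avoid stale averaging [6].

For stale *weights*, general analyses use mixing estimates that deteriorate exponentially with the delay [2], [7], [8]. Convex losses admit delay-independent step sizes [9]. For nonconvex losses, one can damp the update as the delay grows [10], [11]. We know of no earlier sharp threshold for the undamped nonconvex iteration.

Several ingredients have precedents. Rotating waves under delayed coupling, and the analogy between long delays and diffusion, are familiar in physics [12]–[14]. Circular counterexamples are used for the heavy-ball method in [15]. Theorem 4 uses multipliers in the style of Zames and Falb [16]. Diophantine approximation governs a spectral gap in the card shuffle of [17].

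**Table I.** Effective step sizes, in units of $1/L$, on a fixed network.

| Stale information | Loss | Effective step size | Source |
|---|---|---|---|
| Gradients | Nonconvex | $c/\tau$ suffices | [3] |
| Weights | Convex | $c/\tau$ suffices | [9] |
| Weights, one delay | Nonconvex | $\Theta(\tau^{-3})$, exact constant | Theorem 2 |
| Weights, best $K$ delays in $[\tau/2,\tau]$† | Nonconvex | $\Theta(\tau^{-1-2/K})$ | Theorem 3 |
| Weights, uniformly spread ages† | Nonconvex | $c/\tau$ suffices | Theorem 3 |
| Weights, worst varying delay, no prediction† | Nonconvex | at most $e^{-\Omega(\tau)}$ | Proposition 1 |

†All agents have the same delay profile.

**Contributions.** Under the assumptions of Section II:

(i) We prove a stochastic convergence rate and find the exact asymptotic threshold for one delay on every network, with or without linear prediction (Theorems 1 and 2).

(ii) For equal delay profiles, we determine the optimal exponent for $K$ comparable delays. Failure occurs from the usual initialization, and it survives small bounded noise and the full predictor of [1] (Theorem 3).

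(iii) For noiseless training without prediction, we prove a threshold independent of the network size, the spectral gap and the data heterogeneity (Theorem 4).

## II. Formulation and Preliminaries

There are $N$ agents. Agent $i$ holds $x^i_t\in\mathbb R^d$ and computes a stochastic gradient $g^i_t$ of its loss $f_i$ at that point. We write $x_t,g_t$ for the stacked vectors, and matrices act on the agent index. The entry $(W_r)_{ij}$ is the weight that agent $i$ gives to the copy of agent $j$ of age $r\in\{0,\dots,\tau\}$.

**Definition 1.** A link is *reliable* if its age is zero and *unreliable* otherwise. The network is *balanced* if $W_r\mathbf 1=w_r\mathbf 1$ for scalars $w_r$, so that all agents have the same delay profile.

**Assumption 1.** Each $f_i$ is $C^2$ and bounded below, with $-\rho I\preceq\nabla^2f_i\preceq LI$ and $0\le\rho\le L$. Unless stated otherwise, $\rho=L$.

**Assumption 2.** Each $W_r$ is symmetric with nonnegative entries. The sum $W=\sum_rW_r$ is stochastic with a connected graph, and $(W_0)_{ii}\ge1/2$.

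**Assumption 3.** Given the past, the $g_t^i$ are independent and unbiased, with variance at most $\sigma^2$.

The *standard start* gives all agents the same parameter $x_0$ at all times $t\le0$ and sets $g_t=0$ for $t<0$. An *arbitrary start* allows any such initial data.

## III. The Iteration and Its Compact Form

We study
$$
x_{t+1}=\sum_{r=0}^{\tau}W_r\,(x_{t-r}-p\,r\eta\,g_{t-r})-\eta g_t,\qquad p\in\{0,1\}. \tag{1}
$$
The case $p=0$ is plain stale averaging. The case $p=1$ is PC-ASGD with a constant tradeoff $\theta$, absorbed into the weights, and without its curvature term. That term is proportional to $\lambda\,g\odot g\odot(x-x')$, and Theorem 3(a) allows it.

Let $z$ be the forward shift. Then (1) reads $D(z)x=-\eta B(z)g$, where
$$
D(z)=zI-\sum_rW_rz^{-r},\qquad B(z)=\sum_rB_rz^{-r},\qquad B_0=I,\quad B_r=prW_r\ \ (r\ge1).
$$
Define
$$
m=\frac1N\sum_r r\,\mathbf 1^\top W_r\mathbf 1,\qquad \alpha=\eta\,\frac{1+pm}{1+m},\qquad \nu=\frac{B(1)\mathbf 1}{N(1+pm)}.
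$$
The vector $\nu$ is positive and sums to one. The average of all parameters, held or in transit, is
$$
\bar x_t=\frac{\mathbf 1^\top x_t+\sum_{r\ge1}\sum_{k=1}^r\mathbf 1^\top W_r(x_{t-k}-pr\eta g_{t-k})}{N(1+m)}.
$$
Substituting (1) gives
$$
\bar x_{t+1}=\bar x_t-\alpha\,\nu^\top g_t. \tag{2}
$$
We therefore call $\alpha$ the *effective step size*. Prediction raises $\alpha$ from $\eta/(1+m)$ to $\eta$. The question is whether it also raises the largest usable $\alpha$.

**Definition 2.** An effective step size is *safe* if $\nabla f(x_t^i)\to0$ for all $i$ whenever $\sigma=0$, all agents share a loss $f$ satisfying Assumption 1, and the start is arbitrary.

## IV. Convergence Analysis

Assumptions 1–3 hold throughout, and the proofs are in the Appendix. Let $\|x\|_\nu^2=\sum_i\nu_i\|x^i\|^2$. Using the induced operator norm, define
$$
G(z)=\frac{\eta}{\alpha}D(z)^{-1}B(z)-\frac{\mathbf 1\nu^\top}{z-1},\qquad \Gamma=\sup_{|z|=1}\|G(z)\|_\nu .
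$$
The number $\Gamma$ depends only on the weights, the delays and $p$.

**Lemma 1 (Consensus).** $\Gamma$ is finite. From the standard start, $e_t=x_t-\mathbf 1\bar x_t$ satisfies
$$
\sum_{t<T}\|e_t\|_\nu^2\le\alpha^2\Gamma^2\sum_{t<T}\|g_t\|_\nu^2 .
$$
An arbitrary start adds to $e_t$ an exponentially decaying term determined by the initial data.

**Theorem 1 (Rate).** Let $f=\sum_i\nu_if_i$ and $\Delta=f(x_0)-\inf f$. Suppose that $\sum_i\nu_i\|\nabla f_i-\nabla f\|^2\le\zeta^2$ everywhere. If $q=\alpha L\Gamma$ satisfies $q+\alpha L<1$, then $\alpha$ is safe, and from the standard start
$$
\frac1T\sum_{t<T}\mathbb E\|\nabla f(\bar x_t)\|^2\le\frac{2\Delta}{\alpha T}+\alpha L\sigma^2\|\nu\|^2+\frac{q^2(\sigma+\zeta)^2}{1-q}. \tag{3}
$$
If also $\sigma=\zeta=0$, then
$$
\sum_{t\ge0}\sum_i\nu_i\|\nabla f(x_t^i)\|^2\le\frac{2\Delta}{\alpha(1-q)(1-q-\alpha L)}. \tag{4}
$$

*Remark 1.* The vector $\nu$ is uniform if $p=0$ or the network is balanced. Tuning $\alpha$ in (3) then gives the linear-speedup rate
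$$
O\Big(\sigma\sqrt{\tfrac{L\Delta}{NT}}+\big(\tfrac{\Gamma L\Delta(\sigma+\zeta)}{T}\big)^{2/3}+\tfrac{(1+\Gamma)L\Delta}{T}\Big).
$$
On other networks, prediction reweights the local losses by $\nu$.

The next theorem shows that the condition $q<1$ is asymptotically exact for one delay.

**Theorem 2 (Exact threshold).** Fix matrices $R$ and $U\ne0$. Let $W_0=R$ and $W_\tau=U$, with all other $W_r=0$. Put $\mathbf w=U\mathbf 1$, let $\bar w$ be the mean of its entries, and define
$$
s^2=\bar w(1-\bar w)+\frac2N\,\mathbf w^\top(I-W)^\dagger\mathbf w ,
$$
where $\dagger$ denotes the pseudoinverse. Set $\vartheta=\pi$ if the agents split into two groups with all reliable links inside the groups and all unreliable links between them. Otherwise set $\vartheta=2\pi$. Let
$$
\alpha_\tau=\frac{\vartheta^2s^2}{2\,\bar w^3\,L\,\tau^3}. \tag{5}
$$
For every $\epsilon>0$, all sufficiently large $\tau$ and both values of $p$:

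(a) every $\alpha\le(1-\epsilon)\alpha_\tau$ is safe;

(b) no $\alpha\ge(1+\epsilon)\alpha_\tau$ is safe.

Moreover, $\Gamma=(1+o(1))/(L\alpha_\tau)$.

*Remark 2.* Formula (5) does not contain $p$. Prediction speeds up the average by the factor $1+m$, and it amplifies the resonance by the same factor.

We next consider several delays. They may be physical, or an agent may create them by averaging buffered messages.

**Theorem 3 (Diverse delays and robust failure).** Fix $R$ and nonzero matrices $U_1,\dots,U_K$, each with constant row sums. Use $R$ at age zero and $U_k$ at an age $\tau_k\in[\tau/2,\tau]$. There are constants $c,C>0$, depending only on these matrices, such that the following hold for large $\tau$ and both values of $p$.

(a) For every choice of ages and every $\alpha\ge C\tau^{-1-2/K}/L$, there are a common coercive loss on $\mathbb R^3$ satisfying Assumption 1 and a standard start for which
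$$
\liminf_{t\to\infty}\ \min_i\|\nabla f(x_t^i)\|>0 .
$$
This remains true under every sufficiently small bounded gradient noise. For any given $\lambda$, the example can be chosen so that it also remains true with the curvature term of [1].

(b) For $\tau_k=\lceil2^{-(k-1)/K}\tau\rceil$, we have $\Gamma\le C\tau^{1+2/K}$, and every $\alpha\le c\,\tau^{-1-2/K}/L$ is safe.

(c) If $\sum_kU_k$ is instead divided equally among all integer ages in $[\tau/2,\tau]$, then $\Gamma\le C\tau$, and every $\alpha\le c/(L\tau)$ is safe.

*Remark 3.* Suppose that the left side of (4) is at most $\mathcal S\Delta$ for all common losses, without noise and from the standard start. Then $\mathcal S\ge1/\alpha$. Indeed, on a long stretch of slope one, (2) lowers the loss by $\alpha$ per step while $e_t$ stays bounded. Theorems 1 and 3 thus show that, for the ages in (b), the best $\mathcal S$ over all constant step sizes is $\Theta(L\tau^{1+2/K})$. No other $K$ ages in $[\tau/2,\tau]$ give a better order. For $K=1$, this is a factor $\tau^2$ worse than waiting.

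Finally, we allow unrelated local losses and seek constants independent of the network. For $p=0$ and $\sigma=0$, the fixed points of (1) are the critical points of the usual penalized objective [18],
$$
\Phi(x)=F(x)+\frac1{2\eta}\langle x,(I-W)x\rangle,\qquad F(x)=\sum_if_i(x^i).
$$

**Theorem 4 (Only negative curvature matters).** Let $p=0$ and $\sigma=0$, and use the standard start. Let $w$ bound every agent's total unreliable weight, and put $\Delta_F=\sum_i(f_i(x_0)-\inf f_i)$. There are universal constants $c,C>0$ with the following property. Suppose that $\eta L\le1/2$ and that either

(a) $w\tau\ge1$ and $\eta\rho\le c/(w\tau^2)$, or

(b) $w\le1/(8(\tau+1))$.

Then
$$
\sum_t\|x_{t+1}-x_t\|^2\le C(1+w\tau)\,\eta\Delta_F,\qquad \nabla\Phi(x_t)\to0 .
$$

*Remark 4.* Condition (a) is tight up to a constant. On a fixed balanced network with one large delay and unreliable weight $w$, convergence can fail whenever $\eta\rho\ge1000/(w\tau^2)$. Case (b) is the classical damped regime [10]. It corresponds to clipping with a tradeoff $\theta$ of order $1/\tau$.

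## V. Verification on Simple Examples

**Two clusters.** The main network of [1] has eight fully connected agents in clusters of three and five. For illustration, take $W=\frac12I+\frac1{16}\mathbf 1\mathbf 1^\top$. Then $\bar w=15/64$, $s^2=795/4096$ and $\vartheta=\pi$. By Theorem 2, the largest safe $\eta$ is asymptotically $17.4/(L\tau^2)$ without prediction and $74.4/(L\tau^3)$ with it, to three digits.

**A varying delay.** Suppose that a message is sent every $n$ steps, takes $n$ steps to arrive, and is reused until the next one arrives. All ages are then below $\tau=2n$.

**Proposition 1.** Let $U\mathbf 1=w\mathbf 1$ and $(1-w/2)^n\le1/4$, and consider
$$
x_{t+1}=Rx_t+Ux_{n(\lfloor t/n\rfloor-1)}-\eta g_t .
$$
For every $\eta\ge e^{-w\tau/4}/L$, some common loss satisfying Assumption 1 has a noiseless periodic orbit whose gradients do not tend to zero.

*Proof.* Let all agents agree, and take $f(x)=-hx^2/(2\eta)$ on a large interval. With $X_k=x_{kn}$ and $\beta=(1-w+h)^n$,
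$$
X_{k+1}=\beta X_k+\frac{(1-\beta)w}{w-h}X_{k-1}.
$$
The sequence $X_k=(-1)^k$ solves this exactly when $(1+\beta)h-2\beta w=0$. The left side is negative at $h=0$ and nonnegative at $h=2w(1-w/2)^n\le w/2$. Since $w\le 1/2$, there is a root with $0<h\le e^{-w\tau/4}\le\eta L$. Extend $f$ outside the interval so that it satisfies Assumption 1. ∎

## VI. Conclusion

Under our assumptions, averaging stale weights with one long delay has a cubic worst-case cost on nonconvex losses, and linear prediction does not reduce it. On balanced networks, spreading the stale weight over $K$ well-chosen ages lowers the exponent to $1+2/K$, and spreading it uniformly brings the cost down to $O(\tau)$.

The results concern constant step sizes. They do not cover the adaptive cosine rule of [1], and the positive results omit its curvature term. We do not claim that the last term of (3) is tight.

## Appendix A. Additional Analysis

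Write $J=\mathbf 1\mathbf 1^\top/N$. We often use the fact that a matrix whose absolute row and column sums are at most $a$ has norm at most $a$.

**Proof of Lemma 1.** If $|z|\ge1$ and $z\ne1$, then $|z-\frac12|>\frac12$, while $D(z)-(z-\frac12)I$ has norm at most $\frac12$. Hence $D(z)$ is invertible.

At $z=1$, the kernel is spanned by $\mathbf 1$, and $\mathbf 1^\top D'(1)\mathbf 1=N(1+m)$. This root is therefore simple, and $D^{-1}$ has residue $J/(1+m)$ there. The pole cancels in $G$, so $G$ is a causal filter with exponentially decaying coefficients.

From the standard start, $e=-\alpha G(z)g$, and Parseval's identity gives the inequality. The response to arbitrary initial data converges exponentially to consensus, and by (2) its limit is $\mathbf 1\bar x_0$. ∎

**Lemma 2.** Fix $W$ and $c>0$, and suppose that $m\ge c\tau$. Put $\tilde B=B/(1+pm)$. There is $c_0>0$ such that, for $z=e^{\mathrm i\omega}$ with $|\omega|\le\pi$, we have $\tilde B(z)=O(1)$ and
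$$
G(z)=\begin{cases}O(\tau),&|\omega|\tau\le c_0,\\ (1+m)D(z)^{-1}\tilde B(z)+O(\tau),&|\omega|\tau>c_0.\end{cases}
$$
The estimates are in the Euclidean operator norm, with constants depending only on $W$ and $c$.

*Proof.* We have $\|B(z)\|\le1+p\tau$ and $\|B(z)-B(1)\|\le p\tau^2|z-1|$. Also
$$
G=(1+m)D^{-1}\tilde B-\frac{J\tilde B(1)}{z-1},
$$
which gives the second case.

For the first case, let $x=|\omega|\tau$. Then $D=I-W+O(x)$ and $\mathbf 1^\top D\mathbf 1/N=(1+m)(z-1)+O(x^2)$, where $(1+m)|z-1|$ is of order $x$. Since $I-W$ is invertible on $\mathbf 1^\perp$, block inversion gives, for small $x$,
$$
D^{-1}=\frac{J}{(1+m)(z-1)}+O(1).
$$
Substitute this into the formula for $G$. ∎

**A dissipation matrix.** Put $W_0'=W_0-\frac12I$ and $W_r'=W_r$ for $r\ge1$. Define
$$
E(\omega)=\tfrac12I-\sum_rW_r'\cos((r+1)\omega),\qquad V_i(\omega)=\sum_{r\ge1}(W_r\mathbf 1)_i\sin^2((r+1)\omega).
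$$
Since $1-|\cos|\ge\frac12\sin^2$,
$$
v^*Ev=\sum_{i,j,r}(W_r')_{ij}\Big[\tfrac{|v_i|^2+|v_j|^2}2-\cos((r+1)\omega)\operatorname{Re}\bar v_iv_j\Big]\ge\tfrac12\sum_iV_i|v_i|^2. \tag{6}
$$

**Lemma 3 (A resonance gives a trap).** Let the network be balanced, and write $D(z)\mathbf 1=d(z)\mathbf 1$ and $B(z)\mathbf 1=b(z)\mathbf 1$. Suppose that
$$
d(e^{\mathrm i\omega})=h\,b(e^{\mathrm i\omega}),\qquad e^{\mathrm i\omega}\neq1,\qquad 0<h\le\frac1{60(1+p\tau)} .
$$
Suppose also that $\phi_r=(r+1)\omega$ satisfies $\cos\phi_r\ge0.9$ whenever $W_r\ne0$. If $\eta\rho>h$ and $\eta L\ge50h$, then the conclusions of Theorem 3(a) hold for this $\eta$.

*Proof.* **Step 1: the loss.** Choose a smooth nondecreasing function $\gamma$ on $[0,\infty)$ that equals a constant greater than $-\eta\rho$ near zero, equals $h$ far away, and satisfies
$$
\gamma(1)=-h,\qquad\gamma'(1)=20h,\qquad r\gamma'(r)\le40h .
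$$
Define $f^\circ$ on $\mathbb C=\mathbb R^2$ by $\eta\nabla f^\circ(y)=\gamma(|y|)y$. Its Hessian eigenvalues are $\gamma/\eta$ and $(\gamma+r\gamma')/\eta$, which lie in a compact subinterval of $(-\rho,L)$. The common trajectory $y_t=e^{\mathrm i\omega t}$ solves (1).

**Step 2: linearization.** Let $M_r=W_r+hB_r$, with row sums $m_r$, and let $H=h(1+pm)$. Then $\sum_r m_r=1+H$, and the resonance equation reads
$$
\sum_rm_r\cos\phi_r=1,\qquad\sum_rm_r\sin\phi_r=0. \tag{7}
$$
Since $\sin^2\le2(1-\cos)$, it follows that
$$
\sum_rm_r\frac{\sin^2\phi_r}{\cos\phi_r}\le\frac94H. \tag{8}
$$
Define
$$
P_r=\cos\phi_r\,M_r,\quad Q_r=\sin\phi_r\,M_r,\quad X_r=20h\cos\phi_r\,B_r,\quad Y_r=(\tan\phi_r-\beta)X_r,
$$
where $\beta$ is chosen so that $\sum_rY_r\mathbf 1=0$. Thus $\beta$ is a weighted mean of the $\tan\phi_r$, and $|\beta|\le\max_r|\tan\phi_r|\le\frac12$. The row sum $k$ of $\sum_rX_r$ is at least $18H$. The bound on $h$ gives $X_r\le\frac34P_r$ entrywise.

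Write $y_t=e^{\mathrm i\omega t}(\mathbf 1+v_t)$ and linearize:
$$
v_{t+1}=\sum_re^{-\mathrm i\phi_r}\big(M_rv_{t-r}-20hB_r\operatorname{Re}v_{t-r}\big).
$$
Use the real variables $a=\operatorname{Re}v$ and $\psi=\operatorname{Im}v+\beta a$. A complex mode $(a,\psi)z^t$ of this real system satisfies
$$
a=(P-\beta Q-X)a+Q\psi,\qquad \psi=(P+\beta Q)\psi+\big(Y-(1+\beta^2)Q\big)a, \tag{9}
$$
where $P=\sum_rP_rz^{-r-1}$, and likewise for $Q,X,Y$.

**Step 3: linear stability.** Let $|z|\ge1$, and set
$$
e_{ijr}=\tfrac12(|\psi_i|^2+|\psi_j|^2)-\operatorname{Re}(\bar\psi_iz^{-r-1}\psi_j),\qquad \mathcal E=\sum_{i,j,r}(P_r)_{ij}e_{ijr}.
$$
By (7), $\mathcal E=\operatorname{Re}\psi^*(I-P)\psi$ and $|\operatorname{Re}\psi^*Q\psi|=|\sum(Q_r)_{ij}e_{ijr}|\le\mathcal E/2$.

The quantity $2e_{ijr}$ bounds both $|\psi_i-z^{-r-1}\psi_j|^2$ and $|\psi_j-\bar z^{-r-1}\psi_i|^2$. The matrices $\sum_rQ_r$ and $\sum_rY_r$ have zero row and column sums, so for example $(Q\psi)_i=\sum_{j,r}(Q_r)_{ij}(z^{-r-1}\psi_j-\psi_i)$. Cauchy–Schwarz with weights $(P_r)_{ij}$, together with (8), gives
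$$
\|Q\psi\|^2,\ \|Q^*\psi\|^2,\ \|Y^*\psi\|^2\ \le\ \tfrac92H\mathcal E .
$$
For $Y$ we also used $X_r\le P_r$ and the fact that a variance is at most the second moment.

The coefficients of $P-\beta Q-X$ are nonnegative, with total row sum $1-k$. The first equation of (9) therefore gives $k\|a\|\le\|Q\psi\|$. The second then gives
$$
\mathcal E\le\frac{\mathcal E}4+\frac94\cdot\frac{9H}{2k}\,\mathcal E\le\frac{13}{16}\,\mathcal E .
$$
Hence $\mathcal E=0$ and $a=0$. For a nonzero mode, the self-weights force $z=1$, and connectivity forces $\psi\propto\mathbf 1$.

At $z=1$, the vector $(0,\mathbf 1)$ is both the left and the right null vector of (9). Pairing it on both sides with the derivative in $z$ gives
$$
N\sum_r(r+1)m_r\cos\phi_r\,(1+\beta\tan\phi_r)>0 .
$$
So this root, which corresponds to rotating the orbit, is simple.

**Step 4: reaching the orbit.** Add a coordinate $s$ with loss $\varepsilon s^2/2$. For small $\varepsilon>0$, its recursion has nonnegative coefficients of total row sum below one, so it is exponentially stable. From a standard start $s_0>0$, induction shows that $s_t$ is positive and strictly decreasing. It is also proportional to $s_0$.

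Let $\xi_t=e^{\mathrm i\omega t}/b(e^{\mathrm i\omega})$ for $t\ge1$, and $\xi_t=0$ otherwise. The denominator is nonzero because $d(e^{\mathrm i\omega})\ne0$. The sequences $y=b(z)\xi$ and $\eta g=-d(z)\xi$ solve (1) from the standard start at zero. For $t>\tau$, they satisfy $y_t=e^{\mathrm i\omega t}$ and $g_t=\nabla f^\circ(y_t)$.

It remains to correct the gradient by $(0,\,g_t-\nabla f^\circ(y_t))$ at the points $(s_t,y_t)$ with $0\le t\le\tau$. Around each point, add the corresponding affine function, vanishing at that point, times a smooth cutoff of radius $\delta=\frac13\min_{0\le t\le\tau}(s_t-s_{t+1})$. The supports are disjoint and miss the rest of the trajectory. The added Hessian is $O(1/\delta)$, so Assumption 1 holds for large $s_0$.

**Step 5: robustness.** Near the limiting circle, the map on states $(x_t,\dots,x_{t-\tau})$ is smooth and commutes with rotations of $y$. Modulo rotations, the circle is a fixed point. By Steps 3 and 4, its Jacobian has spectral radius below one, so the map is a contraction on a small ball in a suitable norm.

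This ball remains invariant under all sufficiently small perturbations of each step. The unperturbed run enters its interior in finite time, and by continuity so do slightly perturbed runs. If the ball is small, every gradient in it has norm at least $h/(2\eta)$.

Finally, replace $f(x)$ by $\ell^2f(x/\ell)$, and scale the start and the noise bound by $\ell$. This preserves the Hessian bounds. In the variables $x/\ell$, the curvature term of [1] is $O(\lambda\ell^2)$ on bounded sets. For small $\ell$ it is one of the allowed perturbations. ∎

## Appendix B. Additional Proofs

### Proof of Theorem 1

For sequences, write $|||a|||^2=\sum_{t<T}\mathbb E\|a_t\|^2$, using the $\nu$-norm for stacked vectors. Let $u^i_t=\nabla f_i(x^i_t)$ and $\delta_t^i=u_t^i-\nabla f_i(\bar x_t)$. Put $\bar u=\nu^\top u$, $\bar\delta=\nu^\top\delta$ and $\delta^\perp=\delta-\mathbf 1\bar\delta$.

Smoothness and (2) give
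$$
|||\nabla f(\bar x)|||^2+(1-\alpha L)|||\bar u|||^2\le\frac{2\Delta}\alpha+\alpha L\sigma^2\|\nu\|^2T+|||\bar\delta|||^2. \tag{10}
$$
The sequence $g$ differs from $\mathbf 1\bar u+\delta^\perp$ by at most $(\sigma+\zeta)\sqrt T$ in this norm. By Lemma 1,
$$
|||\delta|||\le L|||e|||\le q\big(|||\bar u|||^2+|||\delta^\perp|||^2\big)^{1/2}+A,\qquad A=q(\sigma+\zeta)\sqrt T .
$$
Use $(qX+A)^2\le qX^2+A^2/(1-q)$ and the orthogonality of $\mathbf 1\bar\delta$ and $\delta^\perp$ to get
$$
|||\bar\delta|||^2+(1-q)|||\delta^\perp|||^2\le q|||\bar u|||^2+\frac{A^2}{1-q}. \tag{11}
$$
Inserting (11) into (10) proves (3).

If $\sigma=\zeta=0$, the same inequalities give $(1-q-\alpha L)|||\bar u|||^2\le2\Delta/\alpha$ and $|||u|||^2\le|||\bar u|||^2/(1-q)$. This proves (4). From an arbitrary start, Lemma 1 makes $A$ a constant independent of $T$. So $u$ is still square summable, and $\alpha$ is safe. ∎

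### Proof of Theorem 2

**Step 1: the singular points.** Let $M(\phi)=R+e^{-\mathrm i\phi}U$, so that $D(e^{\mathrm i\omega})=e^{\mathrm i\omega}I-M(\tau\omega)$. First treat $\omega$ and $\phi$ as independent. As in Lemma 1, $e^{\mathrm i\omega}I-M(\phi)$ can be singular only if $e^{\mathrm i\omega}=1$. If $M(\phi)v=v\neq0$, then
$$
0=2\operatorname{Re}v^*(I-M)v=\sum R_{ij}|v_i-v_j|^2+\sum U_{ij}|v_i-e^{-\mathrm i\phi}v_j|^2 .
$$
By connectivity, all $|v_i|$ are equal. Following an unreliable link in both directions gives $e^{-2\mathrm i\phi}=1$.

The value $\phi=\pi$ occurs exactly in the two-group case. In that case, let $S$ be the diagonal matrix of group signs, and otherwise let $S=I$. In both cases, $M(\phi+\vartheta)=SM(\phi)S$.

**Step 2: the small eigenvalue.** Second-order perturbation of the simple eigenvalue $1$ shows that $W+\varepsilon U$ has the eigenvalue
$$
\Lambda(\varepsilon)=1+\bar w\varepsilon+\beta\varepsilon^2+O(|\varepsilon|^3),\qquad\beta=\mathbf w^\top(I-W)^\dagger\mathbf w/N,
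$$
with spectral projection $J+O(|\varepsilon|)$. Hence
$$
\mu:=e^{\mathrm i\omega}-\Lambda(e^{-\mathrm i\phi}-1)=\mathrm i(\omega+\bar w\phi)+\big(\tfrac{\bar w}2+\beta\big)\phi^2-\tfrac{\omega^2}2+O(|\omega|^3+|\phi|^3).
$$
Put $\delta=\omega+\bar w\phi$ and $\kappa=s^2/(2\bar w^2)>0$. For $|\omega|,|\phi|\le r_0$ with $r_0$ small, eliminating $\phi$ gives
$$
\mu=(\mathrm i\delta+\kappa\omega^2)(1+O(r_0)). \tag{12}
$$

**Step 3: part (a).** By conjugation, it suffices to consider $\omega\in[0,\pi]$. Write $\tau\omega=j\vartheta+\phi$ with $|\phi|\le\vartheta/2$, and fix $r_0<c_0$. Lemma 2, Step 1 and compactness give $G=O(\tau)$ unless $j\ge1$ and $\omega,|\phi|\le r_0$.

In that remaining region, (12) gives
$$
|\mu|\ge(1-O(r_0))\frac{\kappa\vartheta^2}{\tau^2},\qquad\frac{|\phi|}{|\mu|}=O(\tau).
$$
There we also have $D^{-1}=S^j(J+O(|\phi|))S^j/\mu+O(1)$ and $\tilde B=S^j(\tilde B(1)+O(|\phi|))S^j$. Therefore
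$$
G=\frac{1+m}{\mu}\,S^j\mathbf 1\nu^\top S^j+O(\tau^2).
$$
The matrix $S^j\mathbf 1\nu^\top S^j$ has $\nu$-norm one. Since $\nu_i\ge1/(N(1+m))$, passing to the $\nu$-norm multiplies the error terms by $O(\sqrt\tau)$.

Recall that $m=\bar w\tau$. Letting $\tau\to\infty$ and then $r_0\to0$, we obtain
$$
\Gamma\le(1+o(1))\frac{\bar w\tau^3}{\kappa\vartheta^2}=\frac{1+o(1)}{L\alpha_\tau}.
$$
Theorem 1 now proves (a).

**Step 4: part (b).** Put $\omega=(\vartheta+\phi)/\tau$. We seek real $\phi,h$ with
$$
e^{\mathrm i\omega}-h-\Lambda\big((1+p\tau h)e^{-\mathrm i\phi}-1\big)=0. \tag{13}
$$
Rescale by $\phi=\phi'/\tau$ and $h(1+pm)=h'/\tau^2$. Multiply the imaginary part of (13) by $\tau$ and the real part by $\tau^2$. The resulting continuous map converges, uniformly on compact sets, to
$$
(\phi',h')\mapsto\Big(\vartheta+\bar w\phi',\ \big(\tfrac{\bar w}2+\beta\big)\phi'^2-\tfrac{\vartheta^2}2-h'\Big).
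$$
The limit has a nondegenerate zero at $(-\vartheta/\bar w,\ \kappa\vartheta^2)$. By stability of the Brouwer degree, (13) has a solution with $h(1+pm)=(1+o(1))\kappa\vartheta^2/\tau^2$.

Multiplying the corresponding eigenvector by $S$ gives $v\ne0$ with $D(e^{\mathrm i\omega})v=hB(e^{\mathrm i\omega})v$. Suppose that $\eta L\ge h$. Take $f(y)=-h|y|^2/(2\eta)$ on a disc in $\mathbb C$ containing all $v_i$, and extend it radially so that it satisfies Assumption 1. Then $x_t=ve^{\mathrm i\omega t}$ solves (1), and its gradient has constant nonzero norm.

The condition $\eta L\ge h$ reads $\alpha\ge(1+o(1))\alpha_\tau$, which proves (b). Together with Theorem 1, it also gives the matching lower bound on $\Gamma$. ∎

### Proof of Theorem 3

Let $[x]$ denote the distance from $x$ to the nearest integer. For $K\ge2$ we use two classical facts [19].

- *Dirichlet.* For real $\beta_2,\dots,\beta_K$ and $Q>1$, some integer $1\le n\le Q^{K-1}$ satisfies $\max_k[n\beta_k]\le1/Q$.
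- *Perron.* If $1,\beta_2,\dots,\beta_K$ is a basis of a real number field of degree $K$, there is $c>0$ such that $\max_k[n\beta_k]\ge c\,n^{-1/(K-1)}$ for all $n\ge1$.

**(a)** Put $\varepsilon=\tau^{-1/K}$. Apply Dirichlet's theorem to the ratios $\tau_k/\tau_1$ with $Q=1/\varepsilon$, or take $n=1$ if $K=1$. Then $\omega_0=2\pi n/\tau_1$ lies in $[2\pi/\tau,4\pi\varepsilon]$, and each $\omega_0\tau_k$ is $O(\varepsilon)$ modulo $2\pi$.

Let $\omega=\omega_0+x/\tau$ with $|x|\le C_1\varepsilon$. Let $\varphi_k=O(\varepsilon)$ be the residue of $\omega\tau_k$ modulo $2\pi$, and let $u_k$ be the row sum of $U_k$. Then
$$
(1+pm)\frac{d(e^{\mathrm i\omega})}{b(e^{\mathrm i\omega})}=\mathrm i\Big(\omega+\sum_ku_k\varphi_k\Big)+O(\varepsilon^2).
$$
The bracket is affine in $x$, has slope at least $\frac12\sum_ku_k$, and is $O(\varepsilon)$ at $x=0$. For a large constant $C_1$ and large $\tau$, the imaginary part therefore changes sign. At a zero of it, $h=d/b$ is real and $|h|(1+pm)=O(\varepsilon^2)$.

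If $h\le0$, the numbers $m_r$ of Lemma 3 would be nonnegative with sum at most one. Since $m_0>0$ and $\cos\omega<1$, this contradicts (7). Hence $h>0$.

For large $\tau$, Lemma 3 now applies whenever $\eta L\ge50h$. This condition follows from $\alpha\ge C\varepsilon^2/(L\tau)$.

**(b)** Here $\nu$ is uniform. The Hermitian part of $e^{-\mathrm i\omega}D(e^{\mathrm i\omega})$ is $\frac12(1-\cos\omega)I+E(\omega)$. By (6),
$$
\|D(e^{\mathrm i\omega})^{-1}\|^{-1}\ge\tfrac12(1-\cos\omega)+\tfrac12\sum_{r\ge1}w_r\sin^2((r+1)\omega). \tag{14}
$$
By Lemma 2 and Theorem 1, it suffices to bound (14) below by $c\tau^{-2/K}$ on $[c_0/\tau,\pi]$.

The first term does this if $K=1$ or $\omega\ge\tau^{-1/K}$. If $c_0\le\tau\omega\le\pi/2$, the term of age $\tau_1=\tau$ is bounded below by a constant.

Otherwise, let $x=\tau\omega/\pi$, let $n\ge1$ be its nearest integer, and put $\beta_k=2^{-(k-1)/K}$. These numbers form a basis of $\mathbb Q(2^{1/K})$. Since $\beta_1=1$ and $[n\beta_k]\le[x\beta_k]+[x]$, Perron's theorem gives
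$$
\max_k[x\beta_k]\ge c\,n^{-1/(K-1)}\ge c'\tau^{-1/K}.
$$
Finally, $|(\tau_k+1)\omega-\pi x\beta_k|\le2\omega$. Hence $\omega+\max_k|\sin((\tau_k+1)\omega)|\ge c''\tau^{-1/K}$, which gives the required bound.

**(c)** With $n\asymp\tau$ consecutive ages, the average of $\sin^2((r+1)\omega)$ is at least $\frac12\big(1-|\sin n\omega|/(n\sin\omega)\big)$. This is bounded below by a positive constant on $[c_0/\tau,\pi/2]$. The first term of (14) covers $[\pi/2,\pi]$. Lemma 2 gives $\Gamma=O(\tau)$, and Theorem 1 applies. ∎

### Proof of Theorem 4

Translate so that $x_0=0$, and put $a=\eta\rho$. Define
$$
v_t=x_{t+1}-x_t,\qquad Z_T=\sum_{t<T}\|v_t\|^2 .
$$
Let $\hat v$ be the Fourier transform of $(v_t)_{0\le t<T}$. Integrals are taken against $d\omega/2\pi$. All symbols below are even, so we estimate them for $0<\omega\le\pi$.

**Step 1: descent.** By (1),
$$
\eta\nabla\Phi(x_t)=-v_t-\sum_{r\ge1}W_r\sum_{k=1}^rv_{t-k}. \tag{15}
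$$
Thus the asserted bound on $Z_T$ implies $\nabla\Phi(x_t)\to0$.

The Hessian of $\eta\Phi$ is at most $\frac12I+(I-W)$. Summing the descent inequality gives $\int\hat v^*\Pi\hat v\le\eta\Delta_F$, where
$$
\Pi=\tfrac34I-\tfrac12(I-W)+\sum_{r\ge1}W_r\sum_{k=1}^r\cos k\omega .
$$
We use the identity
$$
2\sum_{k=1}^r\cos k\omega=\cot\tfrac\omega2\,\sin((r+1)\omega)-1-\cos((r+1)\omega).
$$
The matrix $W_0-\sum_{r\ge1}W_r\cos((r+1)\omega)$ is positive semidefinite by diagonal dominance. Hence
$$
\Pi\succeq\tfrac14I+\tfrac12\cot\tfrac\omega2\;Y,\qquad Y=\sum_{r\ge1}W_r\sin((r+1)\omega). \tag{16}
$$
Since $\frac12\cot\frac\omega2\le1/\omega$, the last term of the bound has norm at most $w(\tau+1)$. In case (b) we get $\Pi\succeq I/8$, which finishes that case.

For case (a), assume for now that the gradients are bounded.

**Step 2: comparison with the past.** Put $\mathcal T_t=x_{t+1}-\sum_rW_r'x_{t-r}$. This equals $\frac12x_t-\eta\nabla F(x_t)$ for $t\ge0$, and zero for $t<0$. Fix $1\le k\le\tau$ and let $\delta_t=x_t-x_{t-k}$. We claim that
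$$
\langle\delta_{t+1},\mathcal T_t-\mathcal T_{t-k}\rangle\le\big(\tfrac14+\tfrac a2\big)\big(\|\delta_t\|^2+\|\delta_{t+1}\|^2\big)+\eta\Delta_F\,\mathbb 1_{0\le t<k}. \tag{17}
$$
For $t\ge k$, this holds because $x\mapsto\frac12x-\eta\nabla F(x)$ is $(\frac12+a)$-Lipschitz. For $0\le t<k$, we have $\delta_t=x_t$ and $\delta_{t+1}=x_{t+1}$. The two curvature bounds give
$$
-\eta\langle\nabla F(x_t),x_{t+1}\rangle\le\eta\Delta_F+\tfrac a2\|x_t\|^2+\tfrac14\|v_t\|^2 .
$$
Adding $\frac12\langle x_t,x_{t+1}\rangle=\frac14(\|x_t\|^2+\|x_{t+1}\|^2-\|v_t\|^2)$ proves (17).

Now freeze the trajectory after time $T$, sum (17) over $t$, and average over $k$. For the frozen trajectory, (17) may fail when $T\le t<T+k$. Those finitely many terms are quadratic forms in $v_{T-2\tau},\dots,v_{T-1}$. Hence, for some $C'$ independent of $T$,
$$
\int\chi\,\hat v^*(E-aI)\hat v\le\tau\eta\Delta_F+C'(Z_T-Z_{T-2\tau}),\qquad \chi=\frac1\tau\sum_{k=1}^\tau\frac{\sin^2(k\omega/2)}{\sin^2(\omega/2)}. \tag{18}
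$$
Here $c_1\min\{\tau^2,\omega^{-2}\}\le\chi\le\tau^2$ for a universal $c_1>0$.

**Step 3: combining the inequalities.** Put $\beta=32/c_1$ and suppose that $\beta w\tau^2a\le1/16$. We show that
$$
\Pi+\beta w\chi(E-aI)\succeq I/8. \tag{19}
$$
The term containing $a$ costs at most $1/16$. By (16), it suffices to prove $\frac12\cot\frac\omega2\,Y+\beta w\chi E\succeq-I/16$.

If $(\tau+1)\omega\ge1$, then $\beta\chi\ge8/\omega^2$. By Cauchy–Schwarz, $|v^*Yv|\le\sum_i\sqrt{wV_i}\,|v_i|^2$. Put $y_i=\sqrt{wV_i}/\omega$. By (6), the coefficient of $|v_i|^2$ is at least $4y_i^2-y_i\ge-1/16$.

If $(\tau+1)\omega<1$, let $\mathcal L=\frac12\sum_{r\ge1}\sum_{i,j}(W_r)_{ij}|v_i-v_j|^2$. All sines in $Y$ are positive, so $v^*Yv\ge-(\tau+1)\omega\mathcal L$. All cosines in $E$ exceed $1/2$, so $v^*Ev\ge\mathcal L/2$. Since $\beta w\chi/2\ge16w\tau^2\ge\tau+1$, the sum is nonnegative. This proves (19).

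**Step 4: the boundary term.** Step 1, (18) and (19) give
$$
Z_T/8\le(1+\beta w\tau)\eta\Delta_F+C''(Z_T-Z_{T-2\tau})\qquad\text{for all }T .
$$
If $Z_T$ ever exceeded $16(1+\beta w\tau)\eta\Delta_F$, this inequality would force it to grow exponentially from then on. Bounded gradients give $\|x_t\|=O(t)$, so that is impossible.

**Step 5: unbounded gradients.** Fix $T$ and replace $f_i$ by $\psi(f_i-\inf f_i)$. Choose $\psi$ smooth, concave and nondecreasing, equal to the identity up to a level above those visited by time $T$, and eventually constant. Since $\int^\infty ds/s$ diverges, we may also require $2Ls|\psi''(s)|\le\varepsilon$.

Because $\|\nabla f_i\|^2\le2L(f_i-\inf f_i)$, the new losses have bounded gradients and Hessians between $-(\rho+\varepsilon)I$ and $LI$. The first $T$ steps and $\Delta_F$ are unchanged. Taking $c=1/(32\beta)$ and $\varepsilon$ small completes the proof. ∎

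**Proof of the tightness claim in Remark 4.** On a balanced network, solve (13) with $p=0$ and with $2\pi$ in place of $\vartheta$. The eigenvector is $\mathbf 1$, and $h=(1+o(1))\,2\pi^2(1-w)/(w\tau^2)$. For large $\tau$, the condition $\eta\rho\ge1000/(w\tau^2)$ gives $\eta L\ge\eta\rho\ge50h$, so Lemma 3 applies. In the noiseless run all agents agree, so $\nabla\Phi(x_t)=\nabla F(x_t)$, which does not tend to zero. ∎
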